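\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{An elementary proof of the asymptotic properties of the volatility estimator for mixed fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lahiri (2016) studied a high frequency volatility estimator for a model driven by mixed fractional Brownian motion. We derive its strong consistency, asymptotic normality and exact Berry Esseen asymptotics, for every Hurst parameter, from one Taylor expansion. The proof also corrects the stated limiting variance for $H<\frac12$ and the stated Berry Esseen limit.
\end{abstract}

\noindent\textbf{\textit{keywords}}: mixed fractional Brownian motion; volatility estimator; quadratic variation; strong consistency; asymptotic normality; Berry Esseen bound; Edgeworth expansion

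\section{Introduction}

Mixed fractional Brownian motion (MFBM) is used in finance to give the Black Scholes model dependent returns. It is the sum of a Brownian motion and an independent fractional Brownian motion with Hurst parameter $H$; see Cheridito (2001). For such a model Lahiri (2016) estimated the volatility by a normalised sum of squared log returns. That article states three results for $H\in(0,1)$: almost sure convergence, a central limit theorem, and a limit for $\sqrt N$ times the error of the normal approximation, where $N$ is the sample size. The arguments use multiple Wiener integrals, hypercontractivity, the fourth moment theorem, a case analysis of a fourfold sum, and the Malliavin--Stein theorem of Nourdin and Peccati (2009).

The quadratic variation of MFBM has been treated by other authors too. Dozzi, Mishura and Shevchenko (2015) split it into Brownian, fractional and cross terms, and use limit theorems for stationary Gaussian sequences. Tudor and Yoshida (2020) expand its distribution by means of their general theory for Wiener functionals. We have not compared our formulae with theirs, and we claim no novelty for the expansion in the absence of drift.

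The simplest earlier method known to us, and the closest to ours, is that of Viitasaari (2015) for centred Gaussian vectors; see also Klein and Gin\'e (1975) and B\'egyn (2007). It diagonalises the covariance matrix and bounds the eigenvalues by row sums. We borrow both steps. The method then calls on a separate theorem for each conclusion: Gaussian concentration for almost sure convergence, Lindeberg's theorem or the fourth moment theorem for normality, and a Malliavin--Stein inequality for an upper bound on the rate. The drift and the exact limit would each need a further argument.

Our observation is that none of these theorems is needed here. One inequality for $(k+1)^{2H}-k^{2H}$ bounds both the eigenvalues and the drift, uniformly in $N$ and $H$. As a result the cumulant generating function of the estimator, drift included, has a Taylor expansion with one remainder bound on a whole half plane. Real arguments give consistency, imaginary arguments give normality, and integration along the imaginary axis gives the Berry Esseen limit. The last step is the classical Fourier method (Feller (1971), Chapter XVI), but it needs no smoothing inequality and no division into frequency ranges.

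Two statements of Lahiri (2016) are false as printed, so we prove them in corrected form. The variance $2\sigma^4$ is right exactly when $H\ge\frac12$, and the Berry Esseen limit has to be changed for every $H$.

Section \ref{sec2} recalls the covariance of MFBM, and Section \ref{sec3} describes the model and the estimator. Section \ref{sec4} states the results and compares them with the earlier ones. Section \ref{sec5} concludes. The proofs are in the Appendix.

\section{Recapitulation of the covariance of MFBM}\label{sec2}

Let $H\in(0,1)$ and $M_t=B_t+B^H_t$. This is a centred Gaussian process with
\[
\operatorname{cov}(M_s,M_t)=s\wedge t+\tfrac12\bigl(s^{2H}+t^{2H}-|t-s|^{2H}\bigr).
\]
Put
\[
v_N=\frac1N+\frac1{N^{2H}},\qquad w_N=\frac{N^{-2H}}{v_N}=\frac1{1+N^{2H-1}},
\]
\[
\rho(k)=\tfrac12\bigl(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H}\bigr).
\]
The increments $M_{(j+1)/N}-M_{j/N}$, $0\le j<N$, have variance $v_N$. Their correlation matrix $R$ is given by
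\begin{equation}\label{R}
R_{jj}=1,\qquad R_{jk}=w_N\,\rho(j-k)\quad(j\ne k).
\end{equation}
As $\rho$ is the correlation function of the unit increments of $B^H$, we have $|\rho|\le1$. For $k\ne0$, $\rho(k)$ is half a second difference of $t^{2H}$ on $[0,\infty)$. Hence it has the sign of $2H-1$ and is $O(|k|^{2H-2})$.

\section{The model and the volatility estimator}\label{sec3}

For $S_0>0$, $\mu\in\mathbb R$ and $\sigma>0$ let
\[
S_t=S_0\exp\Bigl(\mu t+\sigma M_t-\tfrac12\sigma^2(t+t^{2H})\Bigr).
\]
Lahiri (2016) takes $\mu=0$; we allow any $\mu$. The price is observed at times $j/N$, $0\le j\le N$, and the estimator is
\[
\hat\sigma^2=\frac1{Nv_N}\sum_{j=0}^{N-1}\Bigl(\log\frac{S_{(j+1)/N}}{S_{j/N}}\Bigr)^2 .
\]
Let $X\in\mathbb R^N$ be the vector of log returns divided by $\sigma\sqrt{v_N}$, so that
\[
\hat\sigma^2=\sigma^2|X|^2/N .
\]
The vector $X$ is Gaussian with covariance $R$ and mean $a$, where
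\[
a_j=\frac{g(\frac{j+1}N)-g(\frac jN)}{\sqrt{v_N}},\qquad
g(t)=\kappa t-\frac\sigma2t^{2H},\qquad \kappa=\frac\mu\sigma-\frac\sigma2 .
\]
Our results involve three numbers, all depending on $N$:
\[
\beta_N=|a|^2,\qquad m_2=N^{-1}\tr R^2,\qquad m_3=N^{-1}\tr R^3 .
\]
By (\ref{R}),
\begin{equation}\label{m2}
m_2=1+w_N^2\sum_{0<|k|<N}\Bigl(1-\frac{|k|}N\Bigr)\rho(k)^2\ \ge\ 1 .
\end{equation}
We will see that $(\beta_N,m_2,m_3)\to(\beta,\tau_2,\tau_3)$. Here $\tau_2=\tau_3=1$ for $H\ge\frac12$,
\[
\tau_2=\sum_{k\in\mathbb Z}\rho(k)^2,\qquad
\tau_3=\sum_{k,l\in\mathbb Z}\rho(k)\rho(l)\rho(k-l)\qquad\text{for }H<\tfrac12,
\]
and
\[
\beta=\begin{cases}
0,&H<\frac12,\\[2pt]
\frac12(\kappa-\sigma/2)^2,&H=\frac12,\\[2pt]
\kappa^2-\kappa\sigma+\sigma^2H^2/(4H-1),&H>\frac12 .
\end{cases}
\]

\section{Almost sure convergence, asymptotic normality and Berry Esseen asymptotics}\label{sec4}

\subsection{Main Results}

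Throughout, $H\in(0,1)$ is arbitrary, $\Phi$ is the standard normal distribution function, and limits are taken as $N\to\infty$.

\begin{thm}\label{t1}
With probability one, $\hat\sigma^2\to\sigma^2$, and indeed $\hat\sigma^2-\sigma^2=O(N^{-1/2}\log N)$.
\end{thm}

\begin{thm}\label{t2}
Let $c=2\sigma^4\tau_2$, so that $c=2\sigma^4$ for $H\ge\frac12$. Then
\[
F_N:=\frac{\sqrt N(\hat\sigma^2-\sigma^2)}{\sqrt c}\xrightarrow{\ d\ }\mathcal N(0,1).
\]
\end{thm}

\begin{thm}\label{t3}
Let
\[
Z_N=\frac{\sqrt N(\hat\sigma^2-\sigma^2)}{\sqrt{2\sigma^4m_2}},\qquad
\alpha_N=\frac{\beta_N}{\sqrt{2m_2}},\qquad
\gamma_N=\frac{\sqrt2\,m_3}{3\,m_2^{3/2}} .
\]
There is a constant $C$, depending only on $\mu$ and $\sigma$, such that for all $N\ge1$
\begin{equation}\label{edge}
\sup_x\Bigl|P(Z_N\le x)-\Phi(x)+\frac{\alpha_N\Phi'(x)+\gamma_N\Phi^{(3)}(x)}{\sqrt N}\Bigr|\le\frac CN .
\end{equation}
With $\alpha=\beta/\sqrt{2\tau_2}$ and $\gamma=\sqrt2\,\tau_3/(3\tau_2^{3/2})$ we have, uniformly in $x$,
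\[
\sqrt N\bigl(P(Z_N\le x)-\Phi(x)\bigr)\to-\alpha\Phi'(x)-\gamma\Phi^{(3)}(x).
\]
\end{thm}

Jensen's inequality for the eigenvalues of $R$ gives $m_3\ge m_2^{3/2}$. So $\gamma\ge\sqrt2/3$, and the rate $N^{-1/2}$ is exact. Theorem \ref{t3} also determines what happens under the fixed normalisation of Theorem \ref{t2}.

\begin{cor}\label{cor}
If $H\in(0,\frac14]\cup\{\frac12\}\cup[\frac58,1)$, then for every $x$
\[
\sqrt N\bigl(P(F_N\le x)-\Phi(x)\bigr)\to-\alpha\Phi'(x)+\eta\,\Phi''(x)-\gamma\Phi^{(3)}(x).
\]
Here $\eta=\tau_2^{-1}-1$ for $H=\frac14$, $\eta=\sum_{k\ge1}\rho(k)^2$ for $H=\frac58$, and $\eta=0$ otherwise. For all other $H$ the left side is unbounded for every $x\ne0$.
\end{cor}

The proofs are given in the Appendix, in the same order.

\subsection{Comparison with the statements of Lahiri (2016)}

Theorem \ref{t1} contains Theorem 1 of that article. For $H\ge\frac12$, Theorem \ref{t2} contains its Theorem 2. For $H<\frac12$ we have $\tau_2\ge1+2\rho(1)^2>1$, so the value $c=2\sigma^4$ given there is too small. The variance calculation there bounds $\sum_{0<|k|\le N}|k|^{4H-4}$ by $N^{4H-3}$, although the sum is at least $2$.

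Theorem 3 of that article asserts the limit $-\Phi^{(3)}(x)/(3\sqrt2)$, with $c=2\sigma^4$. This is not true for any $H$. For $H<\frac12$ it contradicts Theorem \ref{t2}. For $\frac12<H<\frac58$ there is no finite limit when $x\neq0$. For the remaining $H$ the coefficient of $\Phi^{(3)}$ is $-\sqrt2/3$, twice the asserted one, and $\Phi',\Phi'',\Phi^{(3)}$ are linearly independent. The drift contributes as well. For example, when $\mu=0$ and $H>\frac58$,
\[
\sqrt N\bigl(P(F_N\le x)-\Phi(x)\bigr)\to
-\frac{\sigma^2}{\sqrt2}\Bigl(\frac34+\frac{H^2}{4H-1}\Bigr)\Phi'(x)-\frac{\sqrt2}3\Phi^{(3)}(x).
\]

The case $H=\frac12$, $\mu=0$ gives a quick check. There $|X|^2$ is a noncentral chi square variable with $N$ degrees of freedom and noncentrality $\sigma^2/2$. So $F_N$ has mean $\sigma^2/\sqrt{8N}$ and third cumulant asymptotic to $\sqrt{8/N}$. The usual Edgeworth coefficients are then $\sigma^2/\sqrt8$ and $\sqrt8/6$, which are our $\alpha$ and $\gamma$.

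\section{Conclusion}\label{sec5}

The correlation matrix of the increments of MFBM has norm at most $3$, whatever the values of $N$ and $H$. This is why the estimator is asymptotically normal on both sides of $H=\frac34$. It is also why one Taylor expansion gives all three theorems, with a remainder in (\ref{edge}) that is uniform in $H$.

\section{Appendix}

\subsection*{Notations and Background}

The letter $C$ denotes constants depending only on $\mu$ and $\sigma$. The index $j$ runs over $0,\dots,N-1$, and complex logarithms are principal. We use two textbook formulae.

The first is the Gaussian integral. For $Y\sim\mathcal N(b,\lambda)$ and complex $z$ with $2\lambda\re z<1$,
\begin{equation}\label{gauss}
Ee^{zY^2}=\exp\Bigl(-\frac12\log(1-2\lambda z)+\frac{b^2z}{1-2\lambda z}\Bigr).
\end{equation}
Its use for quadratic forms is classical; see Imhof (1961).

The second is L\'evy's inversion formula. Let $\nu$ be a finite signed measure on $\mathbb R$, let $\hat\nu(t)=\int e^{itx}\nu(dx)$, and suppose that $\hat\nu(t)/t$ is integrable. If $y<x$ are not atoms of $\nu$, then
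\[
\nu((y,x])=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-ity}-e^{-itx}}{it}\,\hat\nu(t)\,dt .
\]
Letting $y\to-\infty$ and using right continuity in $x$, we get
\begin{equation}\label{inv}
\sup_x\bigl|\nu((-\infty,x])\bigr|\le\frac1\pi\int_{\mathbb R}\frac{|\hat\nu(t)|}{|t|}\,dt .
\end{equation}

\subsection*{Proof for main results}

Let $\lambda_j\ge0$ be the eigenvalues of $R$. Then $\sum_j\lambda_j=N$ and $\sum_j\lambda_j^p=Nm_p$ for $p=2,3$.

\begin{lem}\label{l1}
For all $N$ and $H$ we have $\lambda_j\le3$ and $\beta_N\le2\kappa^2+\sigma^2$. In particular $m_2\le3$ and $m_3\le9$.
\end{lem}

\begin{proof}
Put $d_j=(j+1)^{2H}-j^{2H}$. If $H\le\frac12$, then $d_j\le1$ by concavity. If $H>\frac12$, then $d_j\le2N^{2H-1}$ by the mean value theorem. In both cases
\[
0<w_Nd_j\le2\qquad(0\le j<N).
\]
The numbers $2\rho(k)=d_k-d_{k-1}$, $k\ge1$, have a common sign, so their absolute values telescope:
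\begin{equation}\label{row}
w_N\sum_{0<|k|<N}|\rho(k)|=|w_Nd_{N-1}-w_Nd_0|\le2 .
\end{equation}
Thus every absolute row sum of $R$ is at most $3$, and hence so is every eigenvalue. Next, $a_j=v_N^{-1/2}(\kappa N^{-1}-\frac\sigma2N^{-2H}d_j)$ and $\sum_jd_j=N^{2H}$. Therefore
\begin{equation}\label{drift}
\beta_N\le\frac{2\kappa^2}{Nv_N}+\frac{\sigma^2}2\,\frac{\sum_jw_Nd_j^2}{\sum_jd_j}\le2\kappa^2+\sigma^2 .
\end{equation}
\end{proof}

In an orthonormal eigenbasis of $R$ the coordinates of $X$ are independent, with laws $\mathcal N(b_j,\lambda_j)$, where $\sum_jb_j^2=\beta_N$. By (\ref{gauss}), for $\re z\le\frac1{12}$ we have $Ee^{z(|X|^2-N)}=e^{K(z)}$ with
\begin{equation}\label{K}
K(z)=\sum_j\Bigl(-\frac12\log(1-2\lambda_jz)-\lambda_jz+\frac{b_j^2z}{1-2\lambda_jz}\Bigr).
\end{equation}

\begin{lem}\label{l2}
On the whole half plane $\re z\le\frac1{12}$,
\[
\Bigl|K(z)-\beta_Nz-Nm_2z^2-\tfrac43Nm_3z^3\Bigr|\le12\beta_N|z|^2+108N|z|^4 .
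\]
\end{lem}

\begin{proof}
Let $y=\lambda_jz$. On the segment from $0$ to $y$ we have $\re s\le\frac14$, so $|1-2s|\ge\frac12$. Hence
\[
\Bigl|-\tfrac12\log(1-2y)-y-y^2-\tfrac43y^3\Bigr|=\Bigl|\int_0^y\frac{8s^3}{1-2s}\,ds\Bigr|\le4|y|^4\le108\lambda_j|z|^4
\]
and
\[
\Bigl|\frac{b_j^2z}{1-2y}-b_j^2z\Bigr|=\frac{2b_j^2|yz|}{|1-2y|}\le12b_j^2|z|^2 .
\]
Now sum over $j$.
\end{proof}

The last lemma serves only to identify the limiting constants.

\begin{lem}\label{l3}
We have $\beta_N\to\beta$, $m_2\to\tau_2$ and $m_3\to\tau_3$.
\end{lem}

\begin{proof}
Let $H\ge\frac12$. If $H=\frac12$, then $m_2=1$. Otherwise (\ref{m2}) and (\ref{row}) give $0\le m_2-1\le2w_N\to0$. Averaging the identity $\lambda^3-3\lambda+2=(\lambda+2)(\lambda-1)^2$ over the eigenvalues gives $0\le m_3-1\le5(m_2-1)\to0$. Since $g\in C^1[0,1]$, the mean value theorem shows that $Nv_N\beta_N$ is a Riemann sum for
\[
\int_0^1g'(t)^2\,dt=\kappa^2-\kappa\sigma+\frac{\sigma^2H^2}{4H-1}.
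\]
Also $Nv_N=2$ for $H=\frac12$, and $Nv_N\to1$ for $H>\frac12$. So $\beta_N\to\beta$.

Let $H<\frac12$. Then $w_N\to1$ and $\sum_k|\rho(k)|<\infty$, so (\ref{m2}) gives $m_2\to\tau_2$ by dominated convergence. Write $R_{jk}=r_N(j-k)$, so that $|r_N|\le|\rho|$ and $r_N\to\rho$ pointwise. Then
\[
m_3=\sum_{k,l\in\mathbb Z}\theta_N(k,l)\,r_N(k)\,r_N(l)\,r_N(k-l),
\]
where $\theta_N(k,l)\to1$ is the proportion of indices $j$ with $0\le j+k<N$ and $0\le j+l<N$. The terms are dominated by $|\rho(k)\rho(l)|$, so $m_3\to\tau_3$. Finally $Nv_N\to\infty$, $d_k\to0$ and $\sum_{k\ge0}d_k=\infty$, so the middle expression in (\ref{drift}) tends to $0$.
\end{proof}

\subsection*{Almost sure convergence}

\begin{proof}[Proof of Theorem \ref{t1}]
For $N\ge144$, Lemmas \ref{l1} and \ref{l2} give $K(\pm N^{-1/2})\le C$. By Markov's inequality,
\[
P\Bigl(\bigl||X|^2-N\bigr|>2\sqrt N\log N\Bigr)\le2e^CN^{-2}.
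\]
The Borel Cantelli lemma completes the proof.
\end{proof}

\subsection*{Asymptotic normality}

\begin{proof}[Proof of Theorem \ref{t2}]
We have $F_N=(|X|^2-N)/\sqrt{2N\tau_2}$. For fixed real $t$ the lemmas give
\[
K\bigl(it/\sqrt{2N\tau_2}\bigr)=-\frac{m_2}{2\tau_2}\,t^2+O(N^{-1/2})\to-\frac{t^2}2 .
\]
So $Ee^{itF_N}\to e^{-t^2/2}$ for every $t$.
\end{proof}

\subsection*{Berry Esseen asymptotics}

\begin{proof}[Proof of Theorem \ref{t3}]
By Lemma \ref{l1} and (\ref{m2}), $0\le\alpha_N,\gamma_N\le C$. We may therefore assume $N\ge180$. For real $t$ put $z=it/\sqrt{2Nm_2}$ and $\varphi(t)=Ee^{itZ_N}=e^{K(z)}$.

We first bound $\varphi$ by a concavity argument familiar for weighted chi square sums; compare Bobkov, Naumov and Ulyanov (2020). The numbers $q_j=\lambda_j^2/(Nm_2)$ sum to $1$ and are at most $9/N\le\frac1{20}$. Bernoulli's inequality thus gives $1+2q_jt^2\ge(1+t^2/10)^{20q_j}$. As $z$ is imaginary, the last term in each summand of (\ref{K}) has nonpositive real part. Hence
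\[
|\varphi(t)|\le\prod_j(1+2q_jt^2)^{-1/4}\le(1+t^2/10)^{-5}.
\]
The right side also bounds $e^{-t^2/2}$.

Now put $u=K(z)+t^2/2$ and $p=N^{-1/2}\bigl(\alpha_N\,it+\gamma_N(it)^3\bigr)$. By Lemma \ref{l2}, for all real $t$,
\[
|u-p|\le C(t^2+t^4)/N,\qquad\text{and so}\qquad|u|^2\le C(t^2+t^8)/N .
\]
Taylor's formula gives $|e^u-1-u|\le|u|^2\max(1,|e^u|)$. Since $\varphi(t)=e^{-t^2/2}e^u$, it follows that
\begin{align*}
\bigl|\varphi(t)-e^{-t^2/2}(1+p)\bigr|
&\le\bigl(|u|^2+|u-p|\bigr)\max\bigl(e^{-t^2/2},|\varphi(t)|\bigr)\\
&\le\frac CN\,\frac{t^2+t^8}{(1+t^2/10)^5}.
\end{align*}
Integration by parts gives $\int e^{itx}\,d\Phi^{(k)}(x)=(-it)^ke^{-t^2/2}$. So the left side is $|\hat\nu(t)|$, where $\nu$ is the signed measure whose distribution function is the expression between the bars in (\ref{edge}). The function $(|t|+|t|^7)(1+t^2/10)^{-5}$ is integrable, and (\ref{inv}) gives (\ref{edge}). The limit follows from Lemma \ref{l3}.
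\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\varepsilon_N=m_2/\tau_2-1$, which tends to $0$. Then $P(F_N\le x)=P(Z_N\le x/\sqrt{1+\varepsilon_N})$. Since $\Phi''(x)=-x\Phi'(x)$, Theorem \ref{t3} gives
\begin{align*}
\sqrt N\bigl(P(F_N\le x)-\Phi(x)\bigr)
={}&\tfrac12\sqrt N\varepsilon_N\bigl(\Phi''(x)+o(1)\bigr)\\
&-\alpha\Phi'(x)-\gamma\Phi^{(3)}(x)+o(1).
\end{align*}
We read off $\varepsilon_N$ from (\ref{m2}) and $\rho(k)^2=O(|k|^{4H-4})$.
\begin{itemize}
\item For $H<\frac12$ the series $\sum|k|\rho(k)^2$ converges, so $m_2=1+w_N^2(\tau_2-1)+O(1/N)$. As $1-w_N^2\sim2N^{2H-1}$, we get $\varepsilon_N\sim2(\tau_2^{-1}-1)N^{2H-1}$.
\item For $H=\frac12$ we have $\varepsilon_N=0$.
\item For $\frac12<H<\frac34$ the series $\sum\rho(k)^2$ converges and $w_N\sim N^{1-2H}$, so $\varepsilon_N\sim2N^{2-4H}\sum_{k\ge1}\rho(k)^2$.
\item For $H\ge\frac34$ the sum in (\ref{m2}) is $O(N^{4H-3}\log N)$, so $\varepsilon_N=O(N^{-1}\log N)$.
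\end{itemize}
Thus $\frac12\sqrt N\varepsilon_N\to\eta$ for the values of $H$ listed in the corollary, and $\sqrt N|\varepsilon_N|\to\infty$ for the others. It remains to note that $\Phi''(x)\ne0$ for $x\ne0$.
\end{proof}

\end{document}
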